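# Computing Equilibria in Smoothed Polynomial Time in Zero–Sum Hölder Stochastic Games with Fixed Action Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Accurate equilibria of continuous games are hard to compute when the payoffs have no algebraic structure. We study two–player zero–sum discounted stochastic games with finitely many states and actions in $[0,1]^d$. Rewards and transitions are arbitrary Hölder functions of exponent $\alpha$, accessed by evaluation, with a known norm bound. Both $d$ and the rational $\alpha>0$ are fixed. In the worst case, deterministic algorithms need $\Omega(\epsilon^{-2d/\alpha})$ evaluations to approximate the value within $\epsilon$. We prove that this is exceptional. Add to the rewards of any such game a Gaussian spline series of size $\sigma$ in the same Hölder class. With probability $1-\delta$, our algorithm finds an $\epsilon$–Markov perfect equilibrium of the perturbed game in time polynomial in $\log(1/\epsilon)$, $1/\sigma$, $1/\delta$, the number of states, the norm bound and the horizon. The algorithm also has a guarantee on each unperturbed game whose norm is at least one below the bound. Up to a factor polynomial in the bound, the horizon and $\log(1/\epsilon)$, its number of evaluations is at most the square of the fewest that certify the values. No deterministic algorithm improves on the square.

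## Introduction

A finite zero–sum game can be solved to accuracy $\epsilon$ in time polynomial in its size and in $\log(1/\epsilon)$. A basic question is which games with continuous actions allow the same.

The classical positive case is that of polynomial games. They have finitely supported equilibria (Dresher, Karlin, and Shapley 1950), a property that general continuous games lack (Karlin 1959). On intervals they are solved by semidefinite programming (Parrilo 2006), and so are their single–controller stochastic versions (Shah and Parrilo 2007). Bonomi et al. (2012) treat switching controllers and reach arbitrary continuous games through polynomial approximation. For Hölder exponent $\alpha$, that route can require degree of order $\epsilon^{-1/\alpha}$. In their experiments with piecewise linear functions, the approximation error is still above $10^{-2}$ at degree 20.

Later methods do not remove this obstacle. The double oracle method converges, but it needs global best responses (Adam et al. 2021). Wang and Chizat (2022) obtain exponential convergence from a good starting point. They assume a payoff with Lipschitz second derivatives and a unique, finitely supported, nondegenerate equilibrium, and their constants depend on the game. The polynomial–time algorithm of Asadi and Chatterjee (2026) is for finite action sets. So are the smoothed analyses, in the sense of Spielman and Teng (2004), by Anagnostides and Sandholm (2024) and Loff and Skomra (2024). Uniform discretization would hand these algorithms about $\epsilon^{-d/\alpha}$ actions.

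More is known with a single agent. A Brownian path can be maximized with polylogarithmically many evaluations (Grill, Valko, and Munos 2018). Branch and bound is nearly optimal for certified maximization of each Lipschitz function (Hansen, Jaumard, and Lu 1991; Bachoc, Cesari, and Gerchinovitz 2021). In a game, however, the function to be maximized depends on the opponent's mixed strategy. That strategy is unknown, it reacts to the noise, and it creates ties among the maximizer's actions. For black–box extensive–form games, finding a certificate of equilibrium can take time exponential in the size of the smallest one (Zhang and Sandholm 2020).

We fix the action dimension and a rational Hölder exponent, and we assume a known norm bound. Both agents may influence every transition, and the game need not be differentiable. Our contributions are as follows.

- We give a deterministic algorithm for approximate Markov perfect equilibria. If the norm bound has one unit of slack, its number of evaluations is at most quadratic in the size of the smallest certificate, up to a factor polynomial in the bound, the horizon and $\log(1/\epsilon)$ (Theorem 5).
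- Our main result is that, under Gaussian spline perturbations of the rewards, the algorithm runs in smoothed time polynomial in $\log(1/\epsilon)$ and the other parameters (Theorem 10). Hence almost every Hölder game, in the sense of prevalence, is solved in time polylogarithmic in $1/\epsilon$ (Corollary 11).
- We show that deterministic algorithms can avoid neither the perturbation nor the square (Theorem 12).

## Game model and solution concepts

A game $\mathcal G$ has a finite state set $S$, rewards $r_s(x,y)$, transition probabilities $p_{s,s'}(x,y)$ and a discount factor $\gamma\in[0,1)$. Agent 1 chooses $x$ and maximizes, while agent 2 chooses $y$ and minimizes. Both actions lie in $X=[0,1]^d$, which carries the infinity norm. The *horizon* is $H=\lceil1/(1-\gamma)\rceil$.

Fix a rational $\alpha>0$, and put $m=\lceil\alpha\rceil-1$ and $\beta=\min\{\alpha,1\}$. The letter $C$ denotes positive constants that depend only on $d$ and $\alpha$. The degrees of all polynomial bounds may also depend on $d$ and $\alpha$. Throughout, $\epsilon\in(0,1/2]$.

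For $h:X\to\mathbb R$, let $\|h\|_\alpha$ be the maximum of the sup norms of its partial derivatives of order at most $m$ and the $(\alpha-m)$–Hölder constants of those of order $m$. For $f:X\times X\to\mathbb R$, let $\|f\|_\alpha$ be the supremum of the norms of all slices $f(\cdot,y)$ and $f(x,\cdot)$. Set
$$\|\mathcal G\|=\max_s\max\Big\{\|r_s\|_\alpha,\ \sum_{s'}\|p_{s,s'}\|_\alpha\Big\}\ge1 .$$
An algorithm is given an integer $L\ge\|\mathcal G\|$. An *evaluation* at $(s,x,y)$ returns $r_s(x,y)$ and all $p_{s,s'}(x,y)$. Real numbers are read to any requested precision at unit cost per bit.

We extend a payoff $f$ to mixed strategies by expectation, write $\operatorname{val}f$ for its value (Glicksberg 1952), and put
$$\operatorname{gap}_f(\mu,\nu)=\max_xf(x,\nu)-\min_yf(\mu,y).$$
For $u\in\mathbb R^S$, the *stage game* at $s$ is $Q^u_s=r_s+\gamma\sum_{s'}p_{s,s'}u_{s'}$. The map $u\mapsto(\operatorname{val}Q^u_s)_s$ is a monotone $\gamma$–contraction whose fixed point $u^*$ is the vector of values (Shapley 1953). We have $\|u^*\|_\infty\le LH$.

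A stationary profile is an *$\epsilon$–Markov perfect equilibrium* ($\epsilon$–MPE) if no deviation gains more than $\epsilon$ from any state. A sufficient condition is
$$\operatorname{gap}_{Q_s^{u^*}}(\mu_s,\nu_s)\le\epsilon/(2H)\qquad\forall s\in S. \tag{1}$$
Indeed, summing the discounted one–stage losses shows that each agent then secures $u^*$ up to $\epsilon/2$.

A set of triples $(s,x,y)$ is an *$\epsilon$–certificate* for $\mathcal G$ if it determines the values within $\epsilon$. That is, every game with the same $S$ and $\gamma$, with norm at most $L$, and with the same evaluations at these triples has values within $\epsilon$ of $u^*$. Call $\operatorname{cert}(\mathcal G,\epsilon)$ the smallest size of a certificate. A deterministic algorithm that always computes the values within $\epsilon/2$ makes at least this many evaluations on $\mathcal G$.

We compare certificates with a geometric notion, using the following standard construction.

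**Lemma 1.** *There is $\kappa=\kappa(d,\alpha)\in(0,1]$ such that every nonempty finite $A\subset X$ admits a function $b$ with $\|b\|_\alpha\le1$, $b=0$ on $A$, and $b\ge\kappa\operatorname{dist}(\cdot,A)^\alpha$.*

*Proof.* Write $\operatorname{dist}$ for $\operatorname{dist}(\cdot,A)$. By E. Stein (1970, Chapter VI, Theorem 2), there is a function $q$, smooth off $A$, with $\operatorname{dist}/C\le q\le C\operatorname{dist}$, whose derivatives of order $i\le m+1$ are bounded by $C\operatorname{dist}^{1-i}$. The constants do not depend on $A$.

The derivatives of $q^\alpha$ of order $i\le m+1$ are then bounded by $C\operatorname{dist}^{\alpha-i}$, and those of order at most $m$ extend by zero to $A$. A derivative of order $m$ changes by at most $C|x-x'|^{\alpha-m}$ between $x$ and $x'$. This follows from the mean value theorem if $|x-x'|\le\operatorname{dist}(x)/2$, and from bounding the two values separately otherwise. Take $b=q^\alpha/C$. □

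A nonempty finite $A\subset X$ is an *$\epsilon$–witness* for agent 1 in $f$ if some mixed strategy $\nu$ satisfies
$$f(x,\nu)+\kappa\operatorname{dist}(x,A)^\alpha\le\operatorname{val}f+\epsilon\qquad\forall x\in X. \tag{2}$$
Call $W_1(f,\epsilon)$ the smallest size of a witness. Define $W_2(f,\epsilon)$ in the same way from the payoff $(y,x)\mapsto-f(x,y)$, and put
$$W(\mathcal G,\epsilon)=\sum_s\big(W_1(Q_s^{u^*},\epsilon)+W_2(Q_s^{u^*},\epsilon)\big).$$
Each $W_i$ is nonincreasing in $\epsilon$ and is unchanged when a constant is added to $f$. A uniform grid gives $W_i\le C\epsilon^{-d/\alpha}$. By compactness, $\{f:W_i(f,\epsilon)\le n\}$ is closed under uniform limits, so $W_i$ is measurable.

**Lemma 2.** *If $\|\mathcal G\|\le L-1$, then $W(\mathcal G,\epsilon)\le2\operatorname{cert}(\mathcal G,\epsilon)$.*

*Proof.* Fix a certificate and a state $s$. Let $A$ be the set of actions of agent 1 that occur in its triples at $s$. This set is nonempty, since otherwise we could add 1 to $r_s$ and raise $u_s^*$ by at least 1.

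Add the function $b(x)$ of Lemma 1 to $r_s$. The new game has norm at most $L$ and the same evaluations. Its values $u'$ satisfy $u'\ge u^*$ by monotonicity. Hence
$$\operatorname{val}(Q_s^{u^*}+b)\le\operatorname{val}(Q_s^{u'}+b)=u'_s\le u_s^*+\epsilon .$$
An optimal strategy of agent 2 in $Q_s^{u^*}+b$ therefore satisfies (2). Argue symmetrically for the other agent and sum over the states. □

## Equilibrium computation with arbitrary Hölder games

We first present and analyze the algorithm. The convex programs that it solves are described afterwards.

### Algorithm

A *cell of level $j$* is a closed dyadic subcube of $X$ of side $2^{-j}$. Its *nodes* are the centers of its $(m+1)^d$ equal subcubes.

Let $\|f\|_\alpha\le M$. For cells $c,c'$, let $f_{c,c'}$ be the polynomial of degree at most $m$ in each coordinate that interpolates $f$ at all pairs of nodes. Interpolation on a cell has operator norm at most $C$ and reproduces Taylor polynomials of degree $m$. Applying it to one action and then the other gives
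$$|f-f_{c,c'}|\le w(c)+w(c')\quad\text{on }c\times c',$$
where $w(c)=C_0M2^{-\lfloor j\alpha\rfloor}$ at level $j$, for a suitable integer $C_0=C_0(d,\alpha)$.

Given partitions $P_1,P_2$ of $X$ into cells, define the *optimistic game* as follows. Agent 1 picks $c\in P_1$ and $x\in c$, agent 2 picks $c'\in P_2$ and $y\in c'$, and the payoff is $F=f_{c,c'}(x,y)+w(c)-w(c')$. Thus
$$f(x,y)-2w(c')\le F\le f(x,y)+2w(c). \tag{3}$$

Refining where optimistic solutions lie is a familiar idea (Munos 2011; Zhang and Sandholm 2020). Splitting every cell in the support of a mixed strategy could, however, be wasteful. Algorithm 1 instead distributes one unit of *charge* per round.

**Algorithm 1** Stage solver for $(f,M,\eta)$, with $0<\eta\le M$

1. Set $P_1=P_2=\{X\}$. Every new cell has a counter equal to 0.
2. Compute finitely supported $(\mu,\nu)$ with $\operatorname{gap}_F(\mu,\nu)\le\eta/2$.
3. Set $\Omega=\sum_{c\in P_1}\mu(c)w(c)+\sum_{c\in P_2}\nu(c)w(c)$.
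4. If $\Omega\le\eta/4$, return $(\mu,\nu)$ and a rational $v$ within $\eta/2$ of $F(\mu,\nu)$.
5. Add $\mu(c)w(c)/\Omega$ to the counter of each $c\in P_1$, and $\nu(c)w(c)/\Omega$ to that of each $c\in P_2$.
6. Replace each cell whose counter is at least 1 by its $2^d$ children. Go to Step 2.

By (3), every round satisfies
$$\operatorname{gap}_f(\mu,\nu)\le\eta/2+2\Omega,\qquad|F(\mu,\nu)-f(\mu,\nu)|\le2\Omega. \tag{4}$$
The output therefore has $\operatorname{gap}_f(\mu,\nu)\le\eta$ and $|v-\operatorname{val}f|\le2\eta$.

As in Clarkson (1995), we measure progress against a small set that the algorithm does not know. Cells of different agents are regarded as distinct.

**Lemma 3.** *If a fixed finite set $\mathcal C$ of cells receives at least $1/4$ of the charge in every nonfinal round, then there are at most $8|\mathcal C|$ nonfinal rounds and at most $8|\mathcal C|$ splits.*

*Proof.* A cell receives total charge less than 2, which bounds the rounds. Each split uses up charge at least 1, so there are no more splits than nonfinal rounds. □

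**Lemma 4.** *Suppose that $0<\rho\le M$, and that nonempty finite sets $A_1,A_2$ and strategies $\mu^\circ,\nu^\circ$ satisfy*
$$f(x,\nu^\circ)-f(\mu^\circ,y)+\rho\operatorname{dist}(x,A_1)^\alpha+\rho\operatorname{dist}(y,A_2)^\alpha\le\eta\qquad\forall x,y. \tag{5}$$
*Then the numbers of rounds and of cells in Algorithm 1 are at most*
$$C(M/\rho)^{d/\alpha}(|A_1|+|A_2|)\log(2M/\eta).$$

*Proof.* In a nonfinal round, $\eta<4\Omega$. Integrate (5) against $\mu\otimes\nu$. Since $f(\mu^\circ,\nu)-f(\mu,\nu^\circ)\le\operatorname{gap}_f(\mu,\nu)$, inequality (4) gives
$$\rho\,\mathbb E_\mu\operatorname{dist}(x,A_1)^\alpha+\rho\,\mathbb E_\nu\operatorname{dist}(y,A_2)^\alpha\le\tfrac32\eta+2\Omega\le8\Omega .$$
Call a cell $c$ of agent $i$ *far* if $\rho\operatorname{dist}(c,A_i)^\alpha\ge16w(c)$. Far cells contribute at most $\Omega/2$ to $\Omega$. Cells with $w(c)\le\eta/32$ contribute at most $\eta/16<\Omega/4$.

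The set $\mathcal C$ of all other cells thus receives at least $1/4$ of the charge. It spans at most $C\log(2M/\eta)$ levels. Its cells of level $j$ lie within $C(M/\rho)^{1/\alpha}2^{-j}$ of the corresponding $A_i$, so there are at most $C(M/\rho)^{d/\alpha}(|A_1|+|A_2|)$ of them. Apply Lemma 3. □

For stochastic games, we call the stage solver inside value iteration with increasing accuracy.

**Algorithm 2** Equilibrium computation for $(\mathcal G,L,\epsilon)$

1. Set $u=0$, $\tau=LH$ and $M=3L^2H$.
2. For each $s$, run Algorithm 1 on $(Q^u_s,M,\tau/(4H))$, obtaining $(\mu_s,\nu_s)$ and $v_s$.
3. If $\tau\le\epsilon/(6H)$, return the strategies and $u$.
4. Set $u=v$ and $\tau=(1-\frac1{2H})\tau$. Go to Step 2.

**Theorem 5.** *Let $\|\mathcal G\|\le L$, $\ell=\log(LH/\epsilon)$ and $W=W(\mathcal G,\epsilon)$. Algorithm 2 returns a finitely supported $\epsilon$–MPE and the values within $\epsilon/2$. It runs in time polynomial in $W,L,H,\ell$ and makes at most*
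$$CH(L^2H^3)^{2d/\alpha}\,\ell^3\,W^2$$
*evaluations. If $\|\mathcal G\|\le L-1$, these bounds also hold with $\operatorname{cert}(\mathcal G,\epsilon)$ in place of $W$.*

*Proof.* The invariant $\|u-u^*\|_\infty\le\tau$ holds initially. It is preserved because
$$\|v-u^*\|_\infty\le\gamma\tau+\frac{\tau}{2H}\le\Big(1-\frac1{2H}\Big)\tau .$$
It gives $\|u\|_\infty\le2LH$, and so $\|Q_s^u\|_\alpha\le M$. At termination, the gap in $Q_s^{u^*}$ is at most $\tau/(4H)+2\tau\le\epsilon/(2H)$, which is (1). There are at most $CH\ell$ iterations, and $\tau\ge\epsilon/(12H)$ in each of them.

Consider one call, with $f=Q_s^u$ and $\eta=\tau/(4H)$. Take smallest $\epsilon$–witnesses $A_1,A_2$ for $Q_s^{u^*}$, with their strategies $\nu',\mu'$. As $\|f-Q_s^{u^*}\|_\infty\le\tau$, we have
$$f(x,\nu')-f(\mu',y)+\kappa\operatorname{dist}(x,A_1)^\alpha+\kappa\operatorname{dist}(y,A_2)^\alpha\le2\epsilon+2\tau\le104H^2\eta .$$
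An exact equilibrium $(\mu'',\nu'')$ of $f$ satisfies $f(x,\nu'')-f(\mu'',y)\le0$. Mix the two pairs, with weight $1/(104H^2)$ on $(\mu',\nu')$. This gives (5) with $\rho=\kappa/(104H^2)$.

By Lemma 4, the call has at most $n_s=C(L^2H^3)^{d/\alpha}\ell(|A_1|+|A_2|)$ rounds and cells. It makes at most $Cn_s^2$ evaluations. Summing over states and iterations gives the stated count.

The next two subsections show that a round takes polynomial time. Since $|S|\le W$, the time bound follows. The last claim is Lemma 2. □

### Convex programming formulation

Use local coordinates in $[0,1]^d$ on each cell. Let $\mathcal P^+$ be the cone of polynomials of degree at most $m$ in each coordinate that are nonnegative on the cube. Let $\mathcal M$ be the cone of the corresponding moment vectors of nonnegative measures. Let $F_{c,c'}$ be the coefficient matrix of $F$ on $c\times c'$, whose entries are bounded by $CM$, and let $\mathbf e_0$ represent the constant polynomial 1. The problem of agent 1 in Step 2 of Algorithm 1 is
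$$\max v\quad\text{s.t.}\quad \mathbf m_c\in\mathcal M\ \ \forall c,\qquad\sum_c m_{c,0}=1,\qquad\sum_cF_{c,c'}^T\mathbf m_c-v\,\mathbf e_0\in\mathcal P^+\ \ \forall c'.$$
The problem of agent 2 is symmetric. For $\alpha\le2$ this is a linear program. For $d=1$ it is a piecewise version of the semidefinite program of Parrilo (2006).

In general, both cones are fixed semialgebraic sets. By quantifier elimination, membership is a fixed Boolean combination of integer polynomial inequalities, so it can be tested in polynomial time.

Suppose there are $n$ cells. Eliminate the equation and impose $v\ge-2CM$ with $C$ large. The feasible set then has diameter at most $CnM$. It contains a ball of radius $1/(Cn^2)$ around the point given by equally weighted uniform measures and $v=-CM$.

Given a membership test and such inner and outer balls, a linear function can be approximately maximized in time polynomial in the dimension and in the bit lengths of the data and the accuracy (Grötschel, Lovász, and Schrijver 1988, Section 4.3). A small step toward the center of the inner ball makes the output exactly feasible. Only $O(\log(2M/\eta))$ bits of each value of $f$ are needed.

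### Strategy recovery

By Carathéodory's theorem, each $\mathbf m_c$ comes from a measure with at most $(m+1)^d$ atoms. The atoms and weights solve a system of polynomial equations and inequalities of fixed size and degree. A solution can therefore be approximated in time polynomial in the number of bits (Renegar 1992). Keeping $O(\log(2nM/\eta))$ bits and normalizing the weights changes all payoffs by an arbitrarily small fraction of $\eta$. This implements Step 2.

## Equilibrium computation with perturbed games

By Theorem 5, it remains to show that perturbed games have small witnesses. We prove this first for a single stage game and then for stochastic games.

### Perturbation model

Let $\psi_\lambda$, $\lambda\in\Lambda_j$, be the tensor–product B–splines of degree $m+2$ with knots $2^{-j}\mathbb Z^d$ that do not vanish identically on $X$. There are at most $C2^{jd}$ of them. We use three standard facts (DeVore and Popov 1988).

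- **(B1)** The splines of level $j$ are nonnegative and sum to 1 on $X$. Each is positive exactly on an open cube of side $(m+3)2^{-j}$. For each cell of level $j$, one of them is at least $1/C$ on the whole cell.
- **(B2)** $\|\sum_{\lambda\in\Lambda_j}h_\lambda\psi_\lambda\|_\alpha\le C2^{j\alpha}\max_\lambda|h_\lambda|$.
- **(B3)** Every $h$ with $\|h\|_\alpha<\infty$ is a uniformly convergent sum $\sum_j\sum_{\lambda\in\Lambda_j}h_\lambda\psi_\lambda$ with $|h_\lambda|\le C\|h\|_\alpha2^{-j\alpha}$.

With independent standard Gaussians $\xi_\lambda$, define
$$g=\sum_{j\ge0}(j+1)^{-2}\,2^{-j\alpha}\sum_{\lambda\in\Lambda_j}\xi_\lambda\psi_\lambda .$$
Since $\mathbb E\max_{\lambda\in\Lambda_j}|\xi_\lambda|\le C\sqrt{j+1}$, fact (B2) shows that the series converges almost surely in $\|\cdot\|_\alpha$ and that $\mathbb E\|g\|_\alpha\le C$.

For $\sigma\in(0,1]$, the *perturbed game* $\mathcal G_\sigma$ has the transitions of $\mathcal G$ and the rewards
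$$r_s(x,y)+\sigma\big(z_s+g_{1,s}(x)-g_{2,s}(y)\big).$$
The $z_s$ are standard Gaussians, the $g_{i,s}$ are copies of $g$, and all are independent. The perturbation is small in the norm that defines the class, and it contains no interaction between the two actions. Random action costs also appear in the smoothed analysis of finite games by Attias et al. (2025).

### Stage games

Fix $f$ with $\|f\|_\alpha\le L$, where $L\ge1$. We study $f(x,y)+\sigma g(x)$ through a very fine matrix game, which is used only in the analysis.

Let $J=\lceil C_1\log(L/\epsilon)\rceil$ with $C_1=C_1(d,\alpha)$ large, and let $\Lambda=\bigcup_{j\le J}\Lambda_j$. For $\lambda\in\Lambda_j$ put
$$\phi_\lambda=\sigma(j+1)^{-2}2^{-j\alpha}\psi_\lambda .$$
Write $\phi(x)$ and $\xi$ for the corresponding vectors in $\mathbb R^\Lambda$. The truncation of $\sigma g$ at level $J$ is $\langle\xi,\phi(x)\rangle$.

Let $\mathcal E$ be the event that $|\xi_\lambda|\le\max\{J,j\}$ for all $j\ge0$ and $\lambda\in\Lambda_j$. A union bound gives
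$$\Pr(\mathcal E^c)\le Ce^{-J^2/4}. \tag{6}$$

Let $Z$ consist of the centers of the cells of level $J$ whose $d$ indices, counted from 0, are all multiples of $m+3$. Every point of $X$ is within $C2^{-J}$ of $Z$, and each point of $Z$ lies in exactly one cell of each level $j\le J$. By (B1), a spline of level $J$ is positive at no more than one point of $Z$, and each point of $Z$ has such a spline. Hence the vectors $\phi(x)$, $x\in Z$, are linearly independent.

By (B3), each $y\in Z$ has a vector $a_y\in\mathbb R^\Lambda$ with
$$|f(x,y)-\langle a_y,\phi(x)\rangle|\le CL2^{-J\alpha}\quad\forall x,\qquad\|a_y\|_\infty\le D:=CLJ^2/\sigma. \tag{7}$$
For a distribution $\nu$ on $Z$, put $a_\nu=\sum_y\nu_ya_y$. For $h\in\mathbb R^Z$, consider
$$\textbf{LP}(h):\qquad\min_{\nu,t}\ t\quad\text{s.t.}\quad\langle a_\nu,\phi(x)\rangle+h(x)\le t\quad\forall x\in Z .$$

We may assume that the optimum is unique for every $h$. To see this, note that (B1) lets us add a constant $\zeta_y$ to column $y$ by changing the level–0 coordinates of $a_y$. This amounts to replacing the objective by $t+\sum_y\zeta_y\nu_y$. The edges of the feasible polyhedra have finitely many possible directions, independently of $h$. Small generic constants preserve (7) and make the objective nonconstant in all these directions. The optimal face is bounded and then has no edge, so it is a point.

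The unique optimum is a continuous piecewise affine function of $h$. We also use that, by the optimality conditions, whether a feasible point is optimal depends only on which constraints are tight.

Let $(\nu(\xi),t(\xi))$ be the optimum for $h(x)=\langle\xi,\phi(x)\rangle$, and put $a(\xi)=a_{\nu(\xi)}$. The *slack* of row $x\in Z$ is
$$\Delta(x)=t(\xi)-\langle a(\xi)+\xi,\phi(x)\rangle\ge0 .$$
Call $k\ge1$ the number of tight rows. For $K>0$, call $N_K\ge1$ the number of cells, over all levels $j\le J$, that contain some $x\in Z$ with $\Delta(x)\le K2^{-j\alpha}$.

We bound $k$ in terms of itself. To create many ties, agent 2 must correlate strongly with the noise (Lemma 6). Near ties are not much more numerous than ties (Lemma 7). Finally, the optimal strategy can be found by reading about as many noise coefficients as there are near ties, which limits the correlation to roughly the square root of that number (Lemma 8).

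The first step is a degrees–of–freedom identity in the style of C. Stein (1981) and Meyer and Woodroofe (2000).

**Lemma 6.** $\mathbb Ek=1-\mathbb E\langle\xi,a(\xi)\rangle$.

*Proof.* Let $T$ be the support of $\nu(\xi)$. The optimum is a vertex. Hence there is a set $I$ of $|T|$ tight rows such that the system
$$\langle a_\nu+\xi,\phi(x)\rangle=t\quad(x\in I),\qquad\sum_{y\in T}\nu_y=1,\qquad\nu_y=0\quad(y\notin T) \tag{8}$$
is nonsingular. For a fixed pair $(I,T)$, its solution depends only on the numbers $\langle\xi,\phi(x)\rangle$ with $x\in I$. By linear independence, the probability that another row is tight at this solution is zero. There are finitely many pairs, so almost surely $I$ contains all tight rows and $|I|=k$.

Near such a $\xi$, the solution of (8) stays feasible with the same tight constraints, so it stays optimal. Let $\Pi$ be the orthogonal projection onto the span of the vectors $\phi(x)-\phi(x')$, $x,x'\in I$. Its rank is $k-1$. After eliminating $t$, the row equations in (8) read $\Pi(a_\nu+\xi)=0$.

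Locally, then, $a(\xi)$ depends only on $\Pi\xi$ and satisfies $\Pi a(\xi)=-\Pi\xi$. Its Jacobian obeys $\nabla a=(\nabla a)\Pi$ and $\Pi\nabla a=-\Pi$. Therefore
$$\operatorname{tr}\nabla a=\operatorname{tr}(\Pi\nabla a)=1-k .$$
The map $a$ is bounded and Lipschitz, so Gaussian integration by parts gives $\mathbb E\langle\xi,a(\xi)\rangle=\mathbb E\operatorname{tr}\nabla a$. □

The second step is related to the isolation arguments of Beier and Vöcking (2006).

**Lemma 7.** *For $K\ge\sigma$, we have $\mathbb EN_K\le CJ\,(KJ^3/\sigma)^{d/\alpha}\,\mathbb Ek$.*

*Proof.* Let $i_0$ be the least nonnegative integer with $2^{i_0\alpha}>C_2KJ^3/\sigma$, where $C_2=C_2(d,\alpha)$ is large. The levels below $i_0$ contain at most $2^{i_0d}$ cells in total.

Fix $j$ with $i_0\le j\le J$ and a cell $c$ of level $j-i_0$. By (B1) and the choice of $i_0$, some $\lambda\in\Lambda_{j-i_0}$ has $\phi_\lambda/J>K2^{-j\alpha}$ on $c$. Let $U_\lambda$ be the set of noise vectors at which $\phi_\lambda$ is positive on some tight row.

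Suppose that, at $\xi$, the cell $c$ contains a row $x$ with $\Delta(x)\le K2^{-j\alpha}$. Let $\xi'$ be obtained by increasing $\xi_\lambda$ by $1/J$. We claim that $\xi'\in U_\lambda$. If not, passing from $\xi'$ to $\xi$ lowers only slack rows. The optimum at $\xi'$ is then feasible at $\xi$ with the same tight constraints, so it is also the unique optimum at $\xi$. But the optimum at $\xi$ violates row $x$ at $\xi'$, a contradiction.

The density of $\xi'$ relative to that of $\xi$ is at most $\exp(\xi_\lambda/J)$. The probability that $c$ contains such a row is therefore at most
$$\Pr(\xi'\in U_\lambda)\le e\Pr(\xi\in U_\lambda)+\Pr(\xi_\lambda>J-1).$$
Sum over the cells $c$ of level $j-i_0$. Each $\lambda$ serves at most $C$ cells, and at most $C$ splines of one level are positive at any given row. The first terms thus sum to at most $C\,\mathbb Ek$. The second terms sum to at most $2^{Jd}e^{-(J-1)^2/2}\le C$.

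Each $c$ contains $2^{i_0d}\le C(KJ^3/\sigma)^{d/\alpha}$ cells of level $j$. Multiply by this number and sum over $j$. □

The third step reuses our charging rule. It also adapts the principle that a shallow decision tree correlates only weakly with its inputs (O'Donnell and Servedio 2007).

**Lemma 8.** *There is $C_3=C_3(d,\alpha)\ge1$ such that, with $K=4C_3\sigma J$,*
$$-\mathbb E\langle\xi,a(\xi)\rangle\le CD\sqrt{J\,\mathbb EN_K}.$$

*Proof.* We describe a procedure that knows all the $a_y$ and reads coordinates of $\xi$ one at a time. It keeps a partition of $X$ into cells, initially $\{X\}$. On creating a cell $c$ of level $j$, it reads the at most $C$ coordinates of level $j$ whose splines do not vanish identically on $c$. It then knows, on $c$, the sum of all noise terms of level at most $j$.

Put $\omega(c)=C_3\sigma J2^{-j\alpha}$ if $j<J$, and $\omega(c)=0$ if $j=J$. For $x\in c\cap Z$, let $h(x)$ be the known sum plus $\omega(c)$. By (B1), we can choose $C_3$ so that, on $\mathcal E$,
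$$\langle\xi,\phi(x)\rangle\le h(x)\le\langle\xi,\phi(x)\rangle+2\omega(c). \tag{9}$$

In each round, the procedure finds the optimum $(\hat\nu,\hat t)$ of LP$(h)$ and the lexicographically first optimal strategy $\hat\mu$ of agent 1 in the same matrix game. Put $\Omega=\sum_c\hat\mu(c)\omega(c)$. If $\Omega=0$, it outputs $\hat a=a_{\hat\nu}$. Otherwise it charges $\hat\mu(c)\omega(c)/\Omega$ to each cell and splits as in Algorithm 1. Only cells of level below $J$ are charged, so the procedure always stops. Call $\Gamma\subseteq\Lambda$ the set of coordinates it reads.

On $\mathcal E$, inequality (9) and the optimality of $\hat\mu$ give
$$t(\xi)\le\hat t\le\mathbb E_{x\sim\hat\mu}\big[\langle a(\xi),\phi(x)\rangle+h(x)\big]\le t(\xi)-\mathbb E_{\hat\mu}\Delta+2\Omega .$$
If $\Omega=0$, then $\hat t=t(\xi)$. Moreover, $(\hat\nu,\hat t)$ is feasible for the true program by (9), so uniqueness gives $\hat a=a(\xi)$.

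If $\Omega>0$, then $\mathbb E_{\hat\mu}\Delta\le2\Omega$. The cells in which every row has $\Delta>4\omega(c)$ therefore receive at most half of the charge. The rest goes to cells counted by $N_K$. The argument of Lemma 3 gives $|\Gamma|\le CN_K$ on $\mathcal E$. By (6),
$$\mathbb E|\Gamma|\le C\,\mathbb EN_K+|\Lambda|\Pr(\mathcal E^c)\le C\,\mathbb EN_K. \tag{10}$$

Given everything that was read, $\hat a$ is determined and the unread coordinates are still standard Gaussians. Since $\hat a$ is a convex combination of the $a_y$,
$$-\mathbb E\langle\xi,\hat a\rangle=-\mathbb E\sum_{\lambda\in\Gamma}\xi_\lambda\hat a_\lambda\le\mathbb E\max_{y\in Z}Y_y,\qquad Y_y=-\sum_{\lambda\in\Gamma}\xi_\lambda a_{y,\lambda}.$$
Each newly read coordinate is a standard Gaussian given the earlier ones, and $|a_{y,\lambda}|\le D$. For $\theta>0$, the quantity $\exp(\theta Y_y-\theta^2D^2|\Gamma|/2)$ is thus the final value of a supermartingale that starts at 1. Summing over $y$ and applying Jensen's inequality gives
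$$\theta\,\mathbb E\max_yY_y-\tfrac12\theta^2D^2\,\mathbb E|\Gamma|\le\log|Z|\le CJ .$$
Optimizing $\theta$ and using (10), we get $-\mathbb E\langle\xi,\hat a\rangle\le CD\sqrt{J\,\mathbb EN_K}$.

Finally, $\hat a=a(\xi)$ on $\mathcal E$. By the Cauchy–Schwarz inequality and (6),
$$|\mathbb E\langle\xi,a(\xi)-\hat a\rangle|\le2D|\Lambda|\Pr(\mathcal E^c)^{1/2}\le CD,$$
which completes the proof. □

We now combine the three lemmas.

**Theorem 9.** *If $\|f\|_\alpha\le L$, $L\ge1$ and $\sigma\in(0,1]$, then*
$$\mathbb E\,W_1\big(f(x,y)+\sigma g(x),\epsilon\big)\le CL^2\sigma^{-2-d/\alpha}\big(\log(L/\epsilon)\big)^{7+7d/\alpha}.$$

*Proof.* Lemmas 6–8 give
$$\mathbb Ek\le1+CD\sqrt{J^{2+4d/\alpha}\,\mathbb Ek}.$$
As $1\le k\le|Z|$, it follows that $\mathbb Ek\le CD^2J^{2+4d/\alpha}$. Lemma 7 with $K=1$ then yields
$$\mathbb EN_1\le CL^2\sigma^{-2-d/\alpha}J^{7+7d/\alpha}.$$

Let $A$ be the set of centers of the cells counted by $N_1$. The cell $X$ is one of them. For $x\in Z$, let $j$ be the largest level at which the cell containing $x$ is counted. Then $\operatorname{dist}(x,A)\le2^{-(j+1)}$. If $j<J$, the next cell containing $x$ is not counted, so $\Delta(x)>2^{-(j+1)\alpha}$. In either case,
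$$\operatorname{dist}(x,A)^\alpha\le\Delta(x)+2^{-J\alpha}. \tag{11}$$

On $\mathcal E$, the truncation of $g$ has Hölder norm at most $CJ$, and the remainder has sup norm at most $C2^{-J\alpha}$. Let $\bar x,\bar y\in Z$ be nearest to $x,y\in X$, and put $\eta_J=C(L+J)2^{-J\beta}$. By (7),
$$\big|f(x,y)+\sigma g(x)-\langle a_{\bar y}+\xi,\phi(\bar x)\rangle\big|\le\eta_J .$$
Hence $|\operatorname{val}(f+\sigma g)-t(\xi)|\le\eta_J$. Also, $\operatorname{dist}(x,A)^\alpha\le\operatorname{dist}(\bar x,A)^\alpha+\eta_J$. With (11), we obtain for all $x\in X$
$$f(x,\nu(\xi))+\sigma g(x)+\operatorname{dist}(x,A)^\alpha\le\operatorname{val}(f+\sigma g)+4\eta_J .$$
For $C_1$ large, $4\eta_J\le\epsilon$. Since $\kappa\le1$, this shows $W_1\le N_1$ on $\mathcal E$. Outside $\mathcal E$ we use $W_1\le C\epsilon^{-d/\alpha}\le C2^{Jd}$, which by (6) adds at most $C$ to the expectation. □

### Stochastic games

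Theorem 9 does not apply directly to $Q_s^{u^*}$, because the continuation values depend on the noise. The terms $z_s$ let us remove this dependence.

**Theorem 10.** *Let $\|\mathcal G\|\le L$, $\sigma\in(0,1]$ and $\delta\in(0,1)$. Put $R=\lceil C|S|/\delta\rceil$, with $C$ large enough, and $L'=L+3R$. With probability at least $1-\delta$, we have $\|\mathcal G_\sigma\|\le L'$ and, for all $\epsilon\in(0,1/2]$ simultaneously,*
$$W(\mathcal G_\sigma,\epsilon)\le\frac{C|S|L'^5H^3}{\delta\,\sigma^{3+d/\alpha}}\Big(\log\frac{L'H}{\epsilon}\Big)^{9+7d/\alpha}. \tag{12}$$
*On this event, Algorithm 2 with bound $L'$ returns an $\epsilon$–MPE of $\mathcal G_\sigma$. Its running time, number of evaluations and support sizes are polynomial in*
$$|S|,\quad L,\quad H,\quad1/\sigma,\quad1/\delta,\quad\log(1/\epsilon).$$

*Proof.* Let $\mathcal B$ be the event that all $|z_s|$ and all $\|g_{i,s}\|_\alpha$ are at most $R$. Markov's inequality gives $\Pr(\mathcal B^c)\le\delta/2$. In this proof, $Q$ and $u^*$ refer to $\mathcal G_\sigma$. On $\mathcal B$ we have $\|\mathcal G_\sigma\|\le L'$ and $\|u^*\|_\infty\le L'H$.

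Fix $s$, and let $\mathcal B'$ be $\mathcal B$ without the conditions on $z_s$ and $g_{1,s}$. For $t\in\mathbb R$, let $u(t)$ solve
$$u_s=t,\qquad u_{s'}=\operatorname{val}Q^u_{s'}\quad(s'\ne s).$$
By contraction, $u(t)$ is unique and 1–Lipschitz in $t$. It does not depend on the noise at $s$. On $\mathcal B'$, we have $\|u(t)\|_\infty\le L'H$ whenever $|t|\le L'H$. Put
$$f_t=r_s+\gamma\sum_{s'}p_{s,s'}u_{s'}(t)+\sigma g_{1,s}(x)-\sigma g_{2,s}(y).$$

With $t^*=u_s^*$, we have $u^*=u(t^*)$ and $Q_s^{u^*}=f_{t^*}+\sigma z_s$. Thus
$$\sigma z_s=t^*-\operatorname{val}f_{t^*}.$$
The map $t\mapsto t-\operatorname{val}f_t$ does not depend on $z_s$, and its difference quotients lie in $[1-\gamma,1+\gamma]$. Given all the noise except $z_s$, the variable $t^*$ therefore has density at most $2/(\sigma\sqrt{2\pi})\le1/\sigma$. It follows that
$$\mathbb E\big[\mathbf 1_{\mathcal B}W_1(Q_s^{u^*},\epsilon)\big]\le\frac1\sigma\int_{-L'H}^{L'H}\mathbb E\big[\mathbf 1_{\mathcal B'}W_1(f_t,\epsilon)\big]\,dt .$$

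For fixed $t$ in this range, condition on all the noise except $g_{1,s}$. On $\mathcal B'$, the function $f_t-\sigma g_{1,s}$ is then fixed and has norm at most $2L'^2H$. Theorem 9 bounds the right–hand side by
$$CL'^5H^3\sigma^{-3-d/\alpha}\big(\log(L'H/\epsilon)\big)^{7+7d/\alpha}.$$
The same bound holds for $W_2$ by symmetry.

Sum over the states, and apply Markov's inequality at each $\epsilon=2^{-n}$ with failure probability $\delta/(4n^2)$. These probabilities sum to less than $\delta/2$. Monotonicity in $\epsilon$ gives (12), and Theorem 5 gives the remaining claims. □

A Borel subset of a Banach space is *prevalent* if some tight probability measure gives measure zero to every translate of its complement. This is the usual infinite–dimensional meaning of "almost every" (Hunt, Sauer, and Yorke 1992).

**Corollary 11.** *Fix $S$, $\gamma$ and any transitions of finite Hölder norm. For a prevalent set of rewards in the space normed by $\max_s\|r_s\|_\alpha$, Algorithm 2 with any valid bound $L$ finds an $\epsilon$–MPE in time $O((\log(1/\epsilon))^C)$ as $\epsilon\to0$. The implied factor depends on the game and on $L$. The exponent depends only on $d$ and $\alpha$.*

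*Proof.* The set of rewards with $W(\mathcal G,2^{-n})=O(n^{9+7d/\alpha})$ is Borel. Letting $\delta\to0$ in Theorem 10 shows that every reward vector, after perturbation, lies in this set almost surely. The law of the perturbation is tight, since it is carried by a closed separable subspace. Apply Theorem 5. □

## Evaluation of the bounds

We show that the worst case is exponentially slower in $\log(1/\epsilon)$, and that the square in Theorem 5 is necessary.

**Theorem 12.** *Consider games with one state, $\gamma=0$ and $L=2$, and let $\epsilon$ be small. Every deterministic algorithm that always computes the value within $\epsilon$ makes at least $\epsilon^{-2d/\alpha}/C$ evaluations on some game with $\|\mathcal G\|\le1$ and $\operatorname{cert}(\mathcal G,\epsilon)\le C\epsilon^{-d/\alpha}$.*

*Proof.* Rescale a smooth bump to width $C\epsilon^{1/\alpha}$. This gives an even number $n\ge\epsilon^{-d/\alpha}/C$ of functions $\chi_i:X\to[0,1]$ with disjoint supports, and points $x_i$ with $\chi_i(x_i)=1$. If the constant in the width is large, then
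$$f_B(x,y)=5\epsilon\sum_i\chi_i(x)\Big(1-\sum_jB_{ij}\chi_j(y)\Big)\in[0,5\epsilon]$$
has norm at most 1 for every $B\in\{0,1\}^{n\times n}$.

If $B$ has a zero row, the value is $5\epsilon$. If every row has at least $n/2$ ones, the uniform strategy on the $x_j$ holds the value to at most $5\epsilon/2$. The algorithm must distinguish these cases, and each evaluation probes at most one entry of $B$.

Answer 0 for the first $n/2$ entries probed in each row, and 1 for later ones. While some row has had fewer than $n/2$ probes, both cases remain possible. The algorithm therefore makes at least $n^2/2$ evaluations. When the last row $i$ reaches $n/2$ probes, make that row zero and complete $B$ consistently with the earlier answers.

For this game, evaluate $f_B(x_i,\cdot)$ and $f_B(\cdot,x_1)$ at the nodes of all cells of one level, of side about $\epsilon^{1/\alpha}/C$. This takes at most $C\epsilon^{-d/\alpha}$ evaluations. By the interpolation bound, any payoff of norm at most 2 with the same evaluations is within $\epsilon$ of $f_B$ on both slices. Its value thus lies in $[4\epsilon,6\epsilon]$. □

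The power of $1/\sigma$ in Theorem 10 must also grow with $d/\alpha$. Take one state, $\gamma=0$, zero rewards and $\epsilon\le\sigma$. With probability at least $1/2$, the perturbed payoff varies by at most $C\sigma$. By (2), every point of $X$ is then within $C\sigma^{1/\alpha}$ of any witness, so $W\ge\sigma^{-d/\alpha}/C$. Lemma 2 transfers this bound to certificates whenever the norm bound has one unit of slack.

## Conclusions

With fixed action dimension and Hölder exponent, zero–sum stochastic games whose rewards carry a small Gaussian spline perturbation can be solved, with high probability, in time polynomial in the number of digits of accuracy. The result needs no polynomial structure, convexity, differentiability or switching controller. The same algorithm is quadratically competitive with the smallest certificate, under the slack condition and up to the factors of Theorem 5.

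As usual in smoothed analysis, the equilibrium computed is that of the perturbed game. The algorithm needs a valid norm bound, its running time is polynomial in $H$ rather than in $\log H$, and we have not optimized the exponents. Two questions remain open: whether perturbing the transitions as well gives a polylogarithmic dependence on $H$, and whether general–sum games admit a similar bound on the number of evaluations.
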